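# The Cost of Not Knowing an Adversary's Intentions in Graphical Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much must a network designer lose if she does not know what her adversary wants? We study graphical coordination games with $n$ agents and $m$ edges under log-linear learning. The adversary controls $k$ impostors and values damage and converts in an unknown proportion. Let $p$ be an agent's cost for the inferior convention, and put $\Lambda=\min\{(2-p)k,(2+p)n\}$. For all $n,m,k$, topology and intent together change welfare by at most $\Lambda+O(\sqrt m)$, and some random topology has regret at most $\Lambda/e+O(\sqrt m)$. When $n\ll k\ll m\ll n^2$ and the payoff gain is irrational, we solve the design problem asymptotically by reducing it to monopoly pricing. There the minimax regret is $(1+o(1))\Lambda/e$, a single graph attains it, and neither randomization nor a menu of designs does better. When $\sqrt m\ll k\ll n\ll m$, the constant $1/e$ is sharp in the limit of small payoff gain.

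## I. Introduction

Agents who coordinate with their neighbors can be misled by an adversary who poses as a neighbor. The operator of such a system can defend it through her choice of network, but the best choice depends on the adversary's goals, which she rarely knows.

Earlier work has studied how an adversary's information and mobility affect its influence, with the sharpest results on ring graphs [2], [3]. Tradeoffs between two kinds of attack, for an operator who tunes the agents' payoffs, are found in [4]. The closest work is by Collins and Brown [1], who introduced network design against two intents:

- a *malicious* adversary, which minimizes welfare, and
- an *advertiser*, which maximizes the number of agents adopting its convention.

They take $n=2m$ and require all agents in a component to act alike. They show that planning for the malicious type is nearly optimal below a threshold on $k$, and they bound the welfare gap between the types above it. Their motivating question, how best to defend when the intent is unknown, was left open.

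We address this question for a continuum of intents joining these two types. We drop the requirement that components act alike, and we allow any number of edges.

The main idea is that a topology acts as a price list. In every sufficiently dense graph, a malicious adversary with $\sqrt m\ll k\ll m$ destroys about two units of welfare per impostor. Impostors are indivisible, so converting an agent of low degree wastes part of one. The damage forgone is a price, and the operator sets it by choosing that agent's degree. For irrational payoff gain and $n\ll k\ll m\ll n^2$, we show that graphs asymptotically implement every distribution of prices on $[p,2+p]$. Against adversaries who value a convert at less than $2+p$, no defense can implement anything else.

The pricing tools are known. The price density $1/z$ and its regret $1/e$ are due to Bergemann and Schlag [5], and the envelope argument is due to Myerson [6]. A single random price is used against general valuations in [7], and regret for additive valuations is treated in [8]. Our contribution is the reduction of network design to these tools, together with the bounds on arbitrary graphs that it requires.

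## II. Model

### A. Agents and impostors

The operator selects a simple graph $G$ on $N=\{1,\dots,n\}$ with $m\ge1$ edges. Each agent plays $x$ or $y$. An edge pays each endpoint $1+\alpha$ if both play $x$, pays $1$ if both play $y$, and pays $0$ otherwise. Playing $y$ also costs an agent $p$, where $0<p<\alpha\le1$.

We identify a state with its set $S$ of *converts*, the agents playing $y$. Let $m(S)$ count the edges inside $S$, let $\partial S$ count the edges leaving $S$, and let $d_i$ be the degree of $i$. Welfare is the sum of payoffs. Relative to the all-$x$ state, it falls by the *damage*
$$D(S)=2\alpha\, m(S)+2(1+\alpha)\,\partial S+p|S|.$$

An attack attaches $K_i\in\mathbb Z_{\ge0}$ impostors to agent $i$, with at most $k\ge1$ impostors in total. Each impostor adds $1$ to its agent's perceived payoff for $y$. Write $K(S)=\sum_{i\in S}K_i$. Up to a constant, the potential of the attacked game is $K(S)-f(S)$, where
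$$f(S)=\alpha\, m(S)+(1+\alpha)\partial S+p|S|=\sum_{i\in S}\Big(\frac{\alpha d_i}{2}+p\Big)+\Big(1+\frac\alpha2\Big)\partial S. \tag{1}$$

### B. Learning, intent and regret

The stochastically stable states of log-linear learning are exactly the potential maximizers [9].

**Definition 1.** A set is *inducible* if it maximizes $K-f$ over all subsets of $N$ for some attack $K$.

An adversary of type $\theta\in[0,\infty)$ selects an inducible set maximizing $D(S)+\theta|S|$. Type $\infty$ maximizes $|S|$. Remaining ties are broken toward greater damage. Thus type $0$ is malicious and type $\infty$ is the advertiser. Write $D(G,\theta)$ for the resulting damage.

It is convenient to measure the operator's *savings*
$$\sigma(S)=2k-D(S)=2\big(k-f(S)\big)+p|S|.$$
Comparison with the empty set shows that an inducible set has $f(S)\le k$, so
$$\sigma(S)\ge p|S|\ge0. \tag{2}$$
Put $\sigma(G,\theta)=2k-D(G,\theta)$. An operator who knows $\theta$ saves $\sigma^*(\theta)=\max_G\sigma(G,\theta)$.

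**Definition 2.** A *policy* $\pi$ is a finite menu of lotteries over graphs. The adversary picks the lottery that is best for it in expectation, observes the realized graph, and attacks. With $\sigma(\pi,\theta)$ denoting expected savings, the *minimax regret* is
$$R=\inf_\pi\ \sup_{\theta\in[0,\infty]}\big[\sigma^*(\theta)-\sigma(\pi,\theta)\big].$$

Policies include single graphs and single lotteries. They also include schemes that respond to a type which the adversary reports or imitates, as in [10]. Our lower bounds hold for all policies, while our upper bounds use one lottery or one graph.

Throughout, $\alpha$ and $p$ are fixed, and implicit constants may depend on them. We write
$$P=2+p,\qquad \mu=\min\{k,n\},\qquad \Lambda=\min\{(2-p)k,\,Pn\},\qquad \Delta=12\Big(\frac{kn}{\alpha m}+\sqrt m\Big).$$

## III. Our Contributions

Our first result limits what any topology can achieve against any type.

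**Theorem 1.** *Let $\bar k=\min\{k,\alpha m+pn\}$.*

*(a) For every graph $G$ and every $\theta\in[0,\infty]$,*
$$2\bar k-\Lambda-8\sqrt m\le D(G,\theta)\le2\bar k .$$

*(b) If $k\le\alpha m/4$, every graph has an inducible set $S$ with $\sigma(S)\le\Delta$.*

The proof is in the Appendix, as are all supporting lemmas.

**Definition 3.** A sequence of instances with $n\to\infty$ is in the *dense regime* if $\max\{n,k\}=o(m)$ and $\sqrt m=o(\mu)$.

In this regime $\Delta=o(\mu)$, so all graphs perform alike against a malicious adversary. Other types can be exploited. Our designs consist of a nearly regular *base* and two kinds of *decoy*. A decoy $C$ takes $\lceil f(C)\rceil$ impostors to convert, and its *price* is the damage forgone, $2\lceil f(C)\rceil-D(C)$.

- A *spur* is one agent joined to $j\ge1$ base agents. Its price is $p+2(\lceil w\rceil-w)$, where $w=(1+\alpha)j+p$. For irrational $\alpha$, these prices are dense in $[p,P]$.
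- A *short path* is a path component on $\ell\ge1$ agents with $f=(\alpha+p)\ell-\alpha\le1$. Its price is $2+2\alpha-(2\alpha+p)\ell$.

Lemma 5 shows that, up to $o(\mu)$, the adversary acts as a buyer facing these prices and the operator saves what it pays.

**Theorem 2 (Topologies are price lists).** *In the dense regime, let $n=o(k)$ and let $\alpha$ be irrational.*

*(a) The ratio $\sigma^*(\theta)/n$ tends to $0$ for $\theta<p$, and to $\min\{\theta,P\}$ for $\theta>p$.*

*(b) For every probability measure $\nu$ on $[p,P]$, there are policies $\pi$, each a single graph, such that*
$$\frac{\sigma(\pi,\theta)}{n}\to\int_{z\le\theta}z\,d\nu(z)\quad\text{for every }\theta\in[0,P)\text{ that is not an atom of }\nu. \tag{3}$$

*(c) Conversely, every sequence of policies has a subsequence satisfying (3) for some such $\nu$.*

*Proof.* We start with (b). Suppose first that $\nu$ is supported on finitely many spur prices. Use $n-\lceil2\sqrt m\rceil$ spurs, with prices in proportions tending to $\nu$. Converting all of them takes $O(n)\le k$ impostors. By Lemma 5, type $\theta$ buys all but $o(n)$ of the spurs priced below $\theta$, and $o(n)$ of those priced above. This gives (3).

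A general $\nu$ is a weak limit of such measures. A diagonal argument gives (3) on a countable dense set of types. Since $\sigma(G,\cdot)$ is nondecreasing (Lemma 3), convergence extends to every continuity point of the limit.

For (a), let $S$ be the choice of a finite type $\theta$ on any graph. Theorem 1(b) gives $\theta|S|-\sigma(S)\ge-\Delta$. Together with Theorem 1(a), this yields
$$\sigma^*(\theta)\le\min\{\theta,P\}\,n+\Delta\qquad\text{for all }\theta\in[0,\infty]. \tag{4}$$
If $\theta<p$, then (2) gives $(1-\theta/p)\,\sigma(S)\le\Delta=o(n)$. If $\theta>p$, apply (b) and monotonicity with a single price just below $\min\{\theta,P\}$.

For (c), let $q(\theta)$ be the expected number of converts, and put $u(\theta)=\theta q(\theta)-\sigma(\pi,\theta)$. By Lemma 3, $u$ is convex, it has subgradient $q\in[0,n]$, and $u\ge-\Delta$. By (2), $u\le0$ on $[0,p]$. Along a subsequence, $u/n$ therefore converges uniformly on $[0,P]$ to a convex function $U$ that vanishes on $[0,p]$ and has slopes in $[0,1]$.

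The right derivative of $U$ is the distribution function of a measure on $[p,P)$. Put the remaining mass at $P$ to obtain $\nu$. At a non-atom $\theta\in(0,P)$, the function $U$ is differentiable, so $q(\theta)/n\to U'(\theta)$. Hence
$$\sigma(\pi,\theta)/n\to\theta U'(\theta)-U(\theta)=\int_{z\le\theta}z\,d\nu(z).$$
At $\theta=0$ the limit is $-U(0)=0$. ∎

In particular, if $\theta$ has a known atomless prior on $[0,P]$, a single price is asymptotically optimal in this regime. Our main result treats the operator who has no prior.

**Theorem 3 (The cost of unknown intent).**

*(a) For all $n,m,k$, some lottery has regret at most $\Lambda/e+3\sqrt m$ against every type.*

*In the dense regime, the following also hold.*

*(b) If $n=o(k)$ and $\alpha$ is irrational, then*
$$R=(1+o(1))\,\frac{\Lambda}{e}=(1+o(1))\,\frac{(2+p)\,n}{e},$$
*and a single graph attains this value.*

*(c) If $k=o(n)$ and $\alpha\le1/12$, then $R\ge(1-3\alpha-o(1))\,\Lambda/e$.*

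*(d) For all $\alpha$ and $p$, and with no condition on $k/n$, we have $R=\Theta(\min\{k,n\})$.*

*In cases (b) and (c), $\sigma^*(\infty)-\sigma^*(0)=(1+o(1))\Lambda$.*

Thus, in these two cases, $\Lambda$ is the most that can be gained by exploiting a known intent, and ignorance costs about a fraction $1/e$ of it. In (b) the regret is small compared with the total damage. In (c) it is a constant fraction of the worst-case damage $2k$.

*Proof.* **(a)** Put $M=\Lambda+8\sqrt m$ and $\tau(G,\theta)=2\bar k-D(G,\theta)$. By Theorem 1 and Lemma 3, $\tau$ lies in $[0,M]$ and is nondecreasing in $\theta$. For each $z$, the sets $\{\theta:\tau(G,\theta)\ge z\}$ are therefore nested as $G$ varies. Let $G_z$ be the first graph, in a fixed order, for which this set is largest. Since $\tau$ takes finitely many values, $G_z$ is piecewise constant in $z$.

Draw $z$ with density $1/z$ on $[M/e,M]$ and play $G_z$. Fix $\theta$ and let $\tau^*=\max_G\tau(G,\theta)$. Whenever $z\le\tau^*$, we have $\tau(G_z,\theta)\ge z$. Hence $\mathbb E\,\tau(G_z,\theta)\ge\tau^*-M/e$, which proves (a).

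In the remaining parts, $\sigma(\theta)$ and $q(\theta)$ denote the expected savings and converts under a policy. Lemma 3 gives, for $0<\theta_0<\theta_1<\infty$,
$$q(\theta_1)\ge\frac{\sigma(\theta_1)}{\theta_1}+\int_{\theta_0}^{\theta_1}\frac{\sigma(\theta)}{\theta^2}\,d\theta-\frac{\Delta}{\theta_0}. \tag{5}$$

**(b)** Since $p<1$, we have $P/e>p$. Apply Theorem 2(b) with $d\nu=dz/z$ on $[P/e,P]$. The limit in (3) is the continuous function $(\theta-P/e)^+$. By monotonicity, the resulting graphs satisfy
$$\sigma(G,\theta)\ge(\min\{\theta,P\}-P/e)\,n-o(n)$$
uniformly in $\theta$. By (4), their regret is at most $Pn/e+o(n)$.

Conversely, suppose that some policies have regret at most $(r+o(1))n$ along a subsequence. By Theorem 2(a), $\liminf\sigma(\theta)/n\ge\theta-r$ on $[P/e,P]$. Since $q\le n$, inequality (5) and Fatou's lemma give
$$1\ge\frac{P-r}{P}+\int_{P/e}^{P}\frac{\theta-r}{\theta^2}\,d\theta=2-\frac{er}{P}.$$
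Thus $r\ge P/e$.

**(c)** Put $a=2\alpha+p$ and $H=2+2\alpha$. An inducible set has at most $k$ components (Lemma 1), and each component $C$ has $D(C)\ge a|C|-2\alpha$. Hence every policy satisfies
$$a\,q(\theta)+\sigma(\theta)\le Hk. \tag{6}$$

Let $\theta_0=a/(e-1)$. For finite $\theta\ge\theta_0$, put $\ell=\lfloor H/(a+\theta)\rfloor+1$. Since $\alpha+p\le2a/3$ and $\alpha\le1/12$,
$$(\alpha+p)\ell-\alpha\le\tfrac23(1-1/e)H+p<1.$$
So a path on $\ell$ agents is short. Its price $H-a\ell$ is strictly below its value $\theta\ell$ to the adversary. Lemma 5, applied with $k$ such paths, gives
$$\liminf\frac{\sigma^*(\theta)}{k}\ge H-a\ell\ge\frac{H\theta}{a+\theta}-a.$$

Suppose that some policies have regret at most $(r+o(1))k$ along a subsequence, and put $\rho=r+a$. Substitute (5) into (6), dropping the nonnegative term $\sigma(\theta_1)/\theta_1$. Apply Fatou's lemma and then let $\theta_1\to\infty$:
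$$H\ge(H-\rho)+a\int_{\theta_0}^\infty\Big(\frac{H}{\theta(a+\theta)}-\frac{\rho}{\theta^2}\Big)d\theta=2H-e\rho .$$
Therefore
$$er\ge H-ea\ge2-p-3(e-1)\alpha\ge(1-3\alpha)(2-p).$$

**(d)** The upper bound follows from (a). For the lower bound we use two designs. First, Lemma 5 with $\mu-\lceil2\sqrt m\rceil$ isolated agents gives
$$\sigma^*(\theta)\ge(2-p)\mu-o(\mu)\qquad\text{for }\theta>2-p. \tag{7}$$

Second, take any graph with a path component on $\lfloor\mu/2\rfloor$ agents. This component is inducible by Lemma 1. Applying Lemma 4 to it shows that the choice $S$ of type $1$ satisfies $|S|-\sigma(S)\ge(1-p)\mu/2-o(\mu)$. By (2), $|S|\ge\mu/2-o(\mu)$, and so $\sigma^*(1)\ge p\mu/2-o(\mu)$.

Suppose that some policies have regret $o(\mu)$ along a subsequence, and fix $\theta>2-p$. Then $q(\theta)\le\mu+o(\mu)$. This is trivial if $\mu=n$. If $\mu=k$, it follows from (7) and from (6), which holds for all parameters. With $u=\theta q-\sigma$, we obtain
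$$u(\theta)\le(\theta-2+p)\mu+o(\mu).$$
On the other hand, $q(1)\ge\sigma(1)-\Delta$, so convexity gives
$$u(\theta)\ge u(1)+(\theta-1)q(1)\ge(1-p)p\mu/2-o(\mu).$$
These bounds conflict when $\theta$ is close to $2-p$.

The last assertion of the theorem follows from Theorem 1, Theorem 2(a) and (7). ∎

*Remarks.*

1. If $\alpha$ is rational with reduced denominator $h\ge20$, then $[\theta-2/h,\theta)$ contains a spur price for every $\theta\in[P/e,P]$. In the dense regime with $n=o(k)$, the proof of (b) then gives $R\ge(P/e-2/h-o(1))n$. We do not determine the exact constant for rational $\alpha$, or when $k$ is comparable to $n$ or to $m$.
2. Theorems 2 and 3(b) remain true if impostors may also play $x$. The attacks we construct remain available, and every inducible set still satisfies the budget bound $c(S)\le k$ of Lemma 1. When $k\le\alpha m/4$ and all decoys are spurs, the proofs use nothing else.

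Next, we allow the adversary to care about *which* agents it converts. An adversary with *valuation* $v:2^N\to\mathbb R$, where $v(\emptyset)=0$, maximizes $D(S)+v(S)$. The *marginals* of $v$ are the numbers $v(S\cup\{i\})-v(S)$. Regret is again measured against the best graph for a known $v$.

**Theorem 4 (Richer intents cost nothing more).** *In the dense regime, let $n=o(k)$, let $\alpha$ be irrational, and fix $T\ge P$. One lottery has regret at most $(1+o(1))Pn/e$ simultaneously against*

1. *every valuation with marginals in $[0,P]$,*
2. *every valuation $v(S)=\sum_{i\in S}\theta_i$ with all $\theta_i\in[0,T]$, and*
3. *every type $\theta\in[0,\infty]$.*

By Theorem 3(b), this is optimal.

*Proof.* Fix a spur price $z_0>P/e$. Choose $z_0<z_1<\dots<z_l=P$, all but the last being spur prices, and put $\lambda_j=(z_{j+1}-z_j)/z_j$. Since $\ln(P/z_0)<1$, a fine enough choice has $\sum_j\lambda_j\le1$.

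Fix a set $Q$ of $n-\lceil2\sqrt m\rceil$ agents. With probability $\lambda_j$, make all of them spurs of price $z_j$. With the remaining probability, play any graph.

Let $\phi(z)=\max_{A\subseteq Q}[v(A)-z|A|]$. By Lemma 5, the set $A_j$ bought at price $z_j$ satisfies $v(A_j)-z_j|A_j|\ge\phi(z_j)-o(n)$. It also satisfies $v(A_j)-z_{j+1}|A_j|\le\phi(z_{j+1})$. Subtracting gives
$$\lambda_jz_j|A_j|\ge\phi(z_j)-\phi(z_{j+1})-o(n).$$
The expected savings are therefore at least $\phi(z_0)-\phi(P)-o(n)$.

In case 1, $\phi(P)=0$ and $\phi(z_0)\ge v(N)-z_0n-o(n)$. By Theorem 1(b), the adversary's choice on any graph has $\sigma(S)\le v(S)+\Delta\le v(N)+\Delta$. So the regret is at most $z_0n+o(n)$. Case 3 follows from case 1, monotonicity and (4).

In case 2,
$$\phi(z_0)-\phi(P)=\sum_{i\in Q}(\min\{\theta_i,P\}-z_0)^+.$$
Let $S$ be the adversary's choice on any graph, and let $h$ count its agents with $\theta_i>P$. Let $S_0$ be the union of the components of $S$ containing these agents. It is inducible by Lemma 1, and it has at most $h$ components. Lemma 4 gives an inducible $S'\supseteq S_0$ with $\sigma(S')\le2h+p|S'|+\Delta$. By optimality of $S$,
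$$\sigma(S)\le2h+p|S'|+v(S\setminus S')+\Delta\le\sum_{i\in N}\max\{p,\min\{\theta_i,P\}\}+\Delta.$$
Since $z_0>p$, the regret is again at most $z_0n+o(n)$.

All errors are uniform in $v$. Letting $z_0$ decrease to $P/e$ slowly enough completes the proof. ∎

## IV. Simplified Example

We return to the case $n=2m$ of [1]. Here an operator who prepares for an advertiser exposes herself to a malicious adversary. For small $\alpha$ and $\sqrt m\ll k\le\alpha m/2$, every policy loses almost the entire value of knowing the intent.

**Theorem 5.** *Let $n=2m$, $\alpha+p\le1/4$ and $k\le\alpha m/2$, and put $a=2\alpha+p$. Then $\sigma^*(\infty)-\sigma^*(0)=ak+O(\sqrt m)$, and*
$$(1-4\alpha-4p)\,ak-O(\sqrt m)\le R\le ak+8\sqrt m.$$

*Proof.* Put $\beta=2\alpha+2p\le1/2$. On a perfect matching, every type converts $k$ pairs and causes damage $\beta k$. Theorem 1(a) gives $D(G,\theta)\ge pk-8\sqrt m$ for all $G$ and $\theta$. This proves the upper bound on $R$.

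Next, place all edges in a nearly regular graph on $\lceil2\sqrt m\rceil$ agents. For large $m$, each of these agents contributes at least $2$ to the sum in (1). The advertiser therefore converts $k$ isolated agents and causes damage $pk$.

Now take any graph. Call a component *cheap* if it has an edge and $f\le1$. A connected set with $f\le1$ has no outgoing edge, so it is an isolated agent or a cheap component. Any other connected set $C$ has $D(C)\ge f(C)\ge\lceil f(C)\rceil/2$.

*Case 1: there are at least $k$ cheap components.* If the advertiser left an impostor unneeded or converted an isolated agent, some cheap component would be untouched. Moving one impostor there would gain converts, by Lemma 1. So it does neither, and each impostor causes damage at least $\beta$. Thus $D(G,0)\ge D(G,\infty)\ge\beta k$.

*Case 2: there are fewer than $k$ cheap components.* The union $Y$ of the components with $f>1$ has $f(Y)\ge\alpha m-k\ge k$. By Lemma 2, some inducible subset of $Y$ needs at least $k-4\sqrt m$ impostors. Thus $D(G,0)\ge k/2-2\sqrt m$.

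The two cases give $\min_GD(G,0)=\beta k+O(\sqrt m)$, and the first assertion follows.

Given a policy, let $\lambda$ be the probability of Case 1 under the advertiser's lottery. The malicious type can pick the same lottery, so the regret is at least
$$\max\{\lambda a,\ (1-\lambda)(\tfrac12-\beta)\}\,k-O(\sqrt m).$$
This maximum is at least $a(\frac12-\beta)/(\frac12-p)\ge a(1-2\beta)$. ∎

For $\alpha+p<1/4$ and $k=\lfloor\alpha m/2\rfloor$, every policy thus has regret of order $m$. The vanishing relative regret found in [1] for such budgets depends on the requirement that components act alike.

## References

[1] B. C. Collins and P. N. Brown, "Exploiting an adversary's intentions in graphical coordination games," arXiv:2003.07397, 2020.

[2] P. N. Brown, H. Borowski, and J. R. Marden, "Security against impersonation attacks in distributed systems," arXiv:1711.00609, 2017.

[3] K. Paarporn, B. Canty, P. N. Brown, M. Alizadeh, and J. R. Marden, "The impact of complex and informed adversarial behavior in graphical coordination games," arXiv:1909.02671, 2019.

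[4] K. Paarporn, M. Alizadeh, and J. R. Marden, "A risk-security tradeoff in graphical coordination games," arXiv:1906.01142, 2019.

[5] D. Bergemann and K. H. Schlag, "Pricing without priors," *J. Eur. Econ. Assoc.*, vol. 6, pp. 560–569, 2008.

[6] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, 1981.

[7] M.-F. Balcan, A. Blum, and Y. Mansour, "Item pricing for revenue maximization," in *Proc. ACM Conf. Electronic Commerce*, 2008.

[8] Ç. Koçyiğit, N. Rujeerapaiboon, and D. Kuhn, "Robust multidimensional pricing: separation without regret," *Math. Program.*, vol. 196, 2022.

[9] L. E. Blume, "The statistical mechanics of strategic interaction," *Games Econ. Behav.*, vol. 5, 1993.

[10] J. Gan, H. Xu, Q. Guo, L. Tran-Thanh, Z. Rabinovich, and M. Wooldridge, "Imitative follower deception in Stackelberg games," arXiv:1903.02917, 2019.

[11] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis, "The complexity of multiterminal cuts," *SIAM J. Comput.*, vol. 23, 1994.

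## Appendix

### A. Notation

By (1), $f$ is nonnegative and submodular. For disjoint sets $A$ and $B$ joined by $m(A,B)$ edges,
$$f(A\cup B)=f(A)+f(B)-(2+\alpha)\,m(A,B). \tag{8}$$

The *components* of a set $S$ are those of $G[S]$. The *cost* and *price* of $S$ are
$$c(S)=\sum_{C\text{ a component of }S}\lceil f(C)\rceil,\qquad s(S)=2c(S)-D(S)=2\big(c(S)-f(S)\big)+p|S|.$$
The price is nonnegative and additive over components, and $\sigma(S)=s(S)+2(k-c(S))$.

Let $F(X)=\min_{Y\supseteq X}f(Y)$. By submodularity, the minimizers are closed under intersection. Call the smallest one $\operatorname{cl}X$. A set $S$ is *closed* if $F(S)=f(S)$, and every set $\operatorname{cl}X$ is closed. The function $F$ is monotone. It is also submodular, as one sees by applying submodularity of $f$ to two closures.

Let $L=\{i:d_i\le2\sqrt m\}$. Fewer than $\sqrt m$ agents lie outside $L$, so at least $m/2$ edges meet $L$. Hence
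$$F(L)\ge\alpha m/2,\qquad F(\{i\})\le(1+\alpha)d_i+p\le5\sqrt m\quad(i\in L). \tag{9}$$
Finally, put $\zeta=4kn/(\alpha m)$, so that $\Delta=3\zeta+12\sqrt m$.

### B. Proof of Theorem 1

**(a)** By Lemma 1, an inducible set has $f(S)\le\min\{k,f(N)\}=\bar k$. This gives the upper bound. By the monotonicity in Lemma 3, it suffices to prove the lower bound for the advertiser's choice $S$.

If $S=N$, then $\bar k=f(N)$ and $2\bar k-D(S)=pn\le\min\{k,n\}\le\Lambda$.

Otherwise, Lemma 2 gives $\sigma(S)\le s(S)+8\sqrt m$. Each component $C$ of $S$ has $s(C)\le2+p|C|\le P|C|$. It also has $D(C)\ge p\lceil f(C)\rceil$. Indeed, equality holds for an isolated agent of $G$, and in all other cases $D(C)\ge f(C)+\alpha\ge p(f(C)+1)$. So $s(C)\le(2-p)\lceil f(C)\rceil$. Summing over components gives $s(S)\le\Lambda$.

**(b)** We find many disjoint closed sets, each of which nearly exhausts the budget, and take the smallest.

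If $k-\zeta\le5\sqrt m$, the empty set suffices. Otherwise, use (9) to choose an inclusion-minimal $X\subseteq L$ with $F(X)\ge\alpha m/2$. Split $X$ greedily into blocks $X_1,\dots,X_{r+1}$, starting a new block whenever the next element would raise $F$ above $k-\zeta$. By (9) and subadditivity, every block has $F(X_j)\le k-\zeta$, and
$$F(X_j)>k-\zeta-5\sqrt m\qquad(j\le r).$$
Subadditivity also gives $(r+1)k\ge\alpha m/2$, so $r\ge\alpha m/(4k)=n/\zeta$.

We claim that the sets $S_j=\operatorname{cl}X_j$ are disjoint. Let $j\ne l$, and suppose some $i\in X_l$ lies in $S_j$. Then $F(X_j\cup\{i\})=F(X_j)$. Submodularity gives $F(X)=F(X\setminus\{i\})$, contrary to minimality. Thus $X_l\subseteq S_l\setminus S_j$, and likewise $X_j\subseteq S_j\setminus S_l$.

We now uncross, as for isolating cuts [11]. The inequality $\partial(A\setminus B)+\partial(B\setminus A)\le\partial A+\partial B$ and (1) give
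$$f(S_j)+f(S_l)\le f(S_j\setminus S_l)+f(S_l\setminus S_j)\le f(S_j)+f(S_l)-2p|S_j\cap S_l|.$$
This proves the claim.

Some $j\le r$ therefore has $|S_j|\le n/r\le\zeta$. Then $c(S_j)\le f(S_j)+|S_j|\le k$, so $S_j$ is inducible by Lemma 1. Its savings are at most $2(\zeta+5\sqrt m)+p\zeta\le\Delta$. ∎

### C. Supporting lemmas

The first lemma extends the impostor counts for ring segments in [3], and for whole components in [1], to arbitrary sets in arbitrary graphs.

**Lemma 1.** *A set $S$ is inducible if and only if it is closed and $c(S)\le k$. If $c(X)\le k$, then $\operatorname{cl}X$ is inducible. Any union of components of an inducible set is inducible.*

*Proof.* Suppose $S$ maximizes $\Psi=K-f$. Comparison with supersets shows that $S$ is closed. Deleting a component $C$ shows that $K(C)\ge f(C)$. Since $K$ is integral, $c(S)\le k$.

Now let $c(X)\le k$. For a component $C$ of $X$ and $i\in C$, put
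$$w_i=\alpha d_i/2+p+(1+\alpha/2)\,m(\{i\},N\setminus X).$$
For $U\subseteq C$, equation (1) gives
$$f(C)-f(C\setminus U)=w(U)-(1+\alpha/2)\,m(U,C\setminus U).$$
List $C$ in the depth-first preorder of a spanning tree. Let $W_t$ be the sum of the first $t$ weights, and give the $t$-th agent $\lceil W_t\rceil-\lceil W_{t-1}\rceil$ impostors. This uses $\lceil f(C)\rceil$ impostors.

Split $U$ into maximal runs of consecutive agents. On each run we have $K\ge w-1$, and on a run starting at the root we have $K\ge w$. Every other run requires its own step of the depth-first walk from $C\setminus U$ into $U$. Each tree edge is traversed once in each direction, so there are at most $m(U,C\setminus U)$ such runs. Hence $K(U)\ge f(C)-f(C\setminus U)$.

Do this for every component. Then $X$ maximizes $\Psi$ among its own subsets. For any set $Y$, supermodularity of $\Psi$ gives
$$\Psi(Y)\le\Psi(Y\cup X)+\Psi(Y\cap X)-\Psi(X)\le c(X)-f(Y\cup X)\le\Psi(\operatorname{cl}X).$$
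So $\operatorname{cl}X$ is inducible, and it equals $X$ when $X$ is closed.

Finally, let $S_0$ be a union of components of an inducible set $S$. Then $c(S_0)\le k$. For $Y\supseteq S_0$, subadditivity gives $f(Y)\ge f(Y\cup S)-f(S\setminus S_0)\ge f(S_0)$, so $S_0$ is closed. ∎

**Lemma 2.** *Let $Y$ be a union of components of $G$, and let $S$ be a largest inducible subset of $Y$. Then $S=Y$ or $c(S)\ge k-4\sqrt m$.*

*Proof.* If $S\ne Y$, choose $i$ of minimum degree $\delta$ in $G[Y\setminus S]$. Then $\delta(\delta+1)\le2m$. Adding $i$ to $S$ merges it with its adjacent components, and raises their total value of $f$ by at most $(1+\alpha)\delta+p\le4\sqrt m$. So $c(S\cup\{i\})\le c(S)+\lceil4\sqrt m\rceil$.

On the other hand, $c(S\cup\{i\})\ge k+1$. Otherwise $\operatorname{cl}(S\cup\{i\})$ would be a larger inducible subset of $Y$. ∎

**Lemma 3.** *For every graph, $\sigma(G,\theta)$ is nondecreasing on $[0,\infty]$. For a policy with expected converts $q(\theta)$ and savings $\sigma(\theta)$, the function $u(\theta)=\theta q(\theta)-\sigma(\theta)$ is convex with subgradient $q(\theta)$. If $k\le\alpha m/4$, then $u\ge-\Delta$ and (5) holds.*

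*Proof.* Let types $\theta<\theta'$ choose $S$ and $S'$. Adding their optimality inequalities gives $|S'|\ge|S|$, which is immediate if $\theta'=\infty$. Optimality of $S$ then gives $\sigma(S')-\sigma(S)\ge\theta(|S'|-|S|)\ge0$.

The function $u$ is a maximum of finitely many affine functions, and the one chosen at $\theta$ has slope $q(\theta)$. Except at finitely many points, we therefore have $(u/\theta)'=\sigma/\theta^2$. Theorem 1(b), whose proof uses only Lemma 1, gives $u\ge-\Delta$. Integrating from $\theta_0$ to $\theta_1$ and using $q=(u+\sigma)/\theta$ yields (5). ∎

The next lemma says that, after any purchase, the adversary can spend its remaining impostors with almost no rounding loss.

**Lemma 4.** *Let $k\le\alpha m/4$ and let $S_0$ be inducible. There is an inducible $S\supseteq S_0$ with*
$$\sigma(S)\le s(S_0)+p|S\setminus S_0|+\Delta,$$
*such that all but at most $\Delta$ components of $S$ are components of $S_0$.*

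*Proof.* Start with $S=S_0$. For an inducible $S$, submodularity and (9) give
$$\sum_{i\in L}\big[F(S\cup\{i\})-F(S)\big]\ge F(L)-k\ge\alpha m/4.$$
So for some $i\in L$, the set $S'=\operatorname{cl}(S\cup\{i\})$ satisfies
$$k/\zeta\le f(S')-f(S)\le5\sqrt m.$$

Let $C$ be a component of $S'$ not containing $i$, and put $U=C\setminus S$. All edges from $U$ to $S'\setminus U$ end in $S$. By (8) and closedness of $S$,
$$f(S')-f(S'\setminus U)=f(S\cup U)-f(S)\ge0.$$
Minimality of the closure forces $U=\emptyset$, so $C$ is a component of $S$. Thus $S'$ has only one new component, and $c-f$ increases by less than $1$.

Replace $S$ by $S'$ as long as $c(S')\le k$. Each replacement raises $f$ by at least $k/\zeta$, so there are at most $\zeta$ replacements. When the process stops,
$$k<c(S')\le f(S)+5\sqrt m+\big(c(S_0)-f(S_0)\big)+\zeta+1.$$
Hence $2(k-f(S))\le2(c(S_0)-f(S_0))+\Delta$, which is the stated bound. ∎

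**Lemma 5.** *In the dense regime, take at most $\mu$ decoys from a fixed finite list of shapes, with total cost at most $k$ and total size at most $n-2\sqrt m$. There is a graph containing them with the following property. Fix $T$, and let $S$ be the adversary's choice under a valuation $v$ with marginals in $[0,T]$. Let $A$ be the union of the decoys that are components of $S$. Then, uniformly in $v$,*
$$\sigma(S)=s(A)+o(\mu),\qquad v(A)-s(A)\ge\max_{A'}\,[v(A')-s(A')]-o(\mu),$$
*where $A'$ ranges over all unions of decoys.*

*Proof.* The remaining $b\ge2\sqrt m$ agents form the base $B$. The decoys use $O(\mu)=o(m)$ edges. Place the other edges inside $B$, with degrees differing by at most one. This is possible because $\binom b2\ge m$. For large $n$, every base degree is at least $m/b$.

Attach the spur edges to base agents in cyclic order. Each base agent receives at most $\gamma=O(1+\mu/b)$ of them. Note that $\gamma b=O(n)=o(m)$.

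*Every union $A'$ of decoys is inducible.* Its cost is at most $k$. For $U$ disjoint from $A'$ and large $n$, equations (1) and (8) give
$$f(A'\cup U)-f(A')\ge|U\cap B|\Big(\frac{\alpha m}{2b}-3\gamma\Big)\ge0.$$
So $A'$ is closed, and Lemma 1 applies.

*Every inducible set $Z$ consists mostly of whole decoys.* Since $f(Z)\le k$, equation (1) gives $|Z\cap B|\le2kb/(\alpha m)$. The components of $Z$ that meet $B$ therefore contain at most
$$(1+\gamma)|Z\cap B|=O(kn/m)=o(\mu)$$
agents. Every other component is a whole decoy. For spurs this is clear. A nonempty proper subset of a short path has $f\ge1+\alpha$, while the whole path has $f\le1$, so a closed set cannot split a short path.

It follows that
$$v(S)\le v(A)+o(\mu),\qquad\sigma(S)\ge s(A). \tag{10}$$

Given $A'$, let $Z\supseteq A'$ be the set supplied by Lemma 4. Each agent of $Z\setminus A'$ lies in a component meeting $B$, or in one of at most $\Delta$ decoys of bounded size. So $|Z\setminus A'|=o(\mu)$. By optimality of $S$,
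$$v(S)-\sigma(S)\ge v(Z)-\sigma(Z)\ge v(A')-s(A')-o(\mu).$$
Together with (10), this proves the second assertion. Taking $A'=A$ proves the first. ∎
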